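# Distributed Nonlinear Placement for Multicluster Systems With Convex Link Costs: A Sharp Speed Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clusters of single-integrator followers must keep prescribed shapes while each cluster center minimizes a weighted sum of costs $h$ of its distances to moving leaders and to other centers. Huang *et al.* solved this problem asymptotically for $h(z)=z^2$ and left other costs open. This article treats every convex, strictly increasing $h$ under a limit $U$ on the followers' speed. Let $\kappa$ be the least constant such that the log–log slopes of $h'$ lie in $[1/\kappa,\kappa]$, and let $\Lambda=(\kappa+1)/(2\sqrt\kappa)$. Let $v$ bound the leaders' speed, and let $D$ be the depth of the placement graph. We assume that every cluster is reachable from a leader in this graph and that its weights are symmetric on cycles. The communication digraph may switch, provided that at almost all times every leader is heard and the followers are strongly connected, both overall and within each cluster. If $\kappa<\infty$, a distributed algorithm with gains chosen from $\Lambda$, $D$, and $v$ reaches the optimal placement in finite time for every $U>\Lambda^Dv$. It converges asymptotically for $U=\Lambda^Dv$ if the leaders stay bounded. In dimension at least two, this is sharp in the worst case: if $U<\Lambda^Dv$ or $\kappa=\infty$, some instance of depth at most $D$ cannot be tracked by any controller. For $h(z)=z^p$ with $p>1$, $\Lambda=p/(2\sqrt{p-1})$.**

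***Index Terms*—Convex link cost, distributed algorithm, finite-time tracking, Nash equilibrium (NE) seeking, nonlinear placement.**

## I. Introduction

In nonlinear placement, some nodes of a graph are pinned and the others are positioned to minimize the total cost of the links [1, Sec. 8.7]. A link of length $z$ costs $h(z)$, where $h$ is convex and increasing. The cost $z$ measures transport distance, $z^2$ produces weighted averages, and $z^4$ discourages long links. When the pinned nodes are moving leaders and the free nodes are centers of vehicle formations, placement becomes a tracking problem.

Huang *et al.* [2] posed this problem for multicluster systems and recast it as time-varying Nash equilibrium (NE) seeking. Their main result [2, Th. 1] gives asymptotic convergence for $h(z)=z^2$, acyclic dependence among clusters, and fixed undirected communication graphs. It uses the leaders' velocities and requires bounded accelerations. With unit communication weights, its gain condition also forces each follower to be adjacent to more than half of the other members of its cluster. The problem was extended to Euler–Lagrange dynamics in [3]. The extension to other functions $h$ is listed as open in [2, Sec. VI].

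General tracking methods do not settle this question. The seeking scheme of [4] and the prediction–correction scheme of [5] leave a residual error. The latter assumes a strongly monotone, Lipschitz pseudogradient and an NE with bounded velocity and acceleration. The exact optimization methods of [6] invert Hessians, and the recent placement algorithm of [7] concerns static, strongly monotone games. For $h(z)=z^p$ with $p\ne2$, however, the Hessian of a link cost vanishes or blows up as the link shrinks. For $h(z)=z$, the controller of [8] is designed for beacons that share a constant velocity.

There is also a geometric obstacle: the optimal placement can move faster than every leader. In mobile facility location it is known that the centroid never does so, whereas the Euclidean center and median have no speed bound [9], [10]. For power costs, local regularity of the minimizer is studied in [11]. To the best of our knowledge, neither the class of costs with a uniform speed bound nor the best such bound has been determined.

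This article makes three contributions.

1) We characterize the link costs for which a finite speed limit guarantees exact tracking, and we find the exact worst-case limit $\Lambda^Dv$ for placement graphs of depth $D$ in dimension at least two (Corollary 1). The admissible costs are those with $\kappa<\infty$ in (2). They include every $z^p$ with $p>1$.
2) For these costs, we give a distributed algorithm that attains the limit and converges in finite time above it (Theorem 1). It improves on [2, Th. 1] even for $h(z)=z^2$. It needs no velocity signals, acceleration bound, or degree condition. It allows switching, strongly connected communication digraphs and placement cycles with symmetric weights.
3) The lower bound (Theorem 2) applies to all controllers, including centralized ones that know the future. It holds already for the acyclic placement graphs of [2], with sinusoidal leaders.

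Several tools are borrowed. The signum observer is that of [12], and finite-time normalized gradient flows for static costs appear in [13]. The condition $\kappa<\infty$ is familiar from elliptic regularity [14]. Its relation to an angle condition on gradients belongs to the theory of $\delta$-monotone maps [15], [16]. The new steps are a maximum principle along paths (Lemma 4), its use in the tracking estimate (Lemma 5), and an extremal four-point construction (Lemma 6).

Section II collects preliminaries, and Section III states the problem. Section IV contains the algorithm and the matching lower bound. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The function $\operatorname{sgn}$ acts componentwise, with $\operatorname{sgn}(0)=[-1,1]$. Let $\operatorname{dir}(x)=x/\|x\|$ for $x\neq0$, and let $\operatorname{dir}(0)$ be the closed unit ball.

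A solution of a differential inclusion is a locally absolutely continuous function that satisfies it almost everywhere (a.e.). All right-hand sides below are bounded, measurable in time, and upper semicontinuous in the state, with nonempty compact convex values. Hence solutions exist for all $t\ge0$ [17, §7]. Our statements hold for every solution.

### B. Graph Theory

A time-varying digraph is given by measurable weights $\alpha_{ij}(t)\ge0$, where $\alpha_{ij}(t)>0$ means that node $i$ hears node $j$. The next lemma is essentially from [12]. We prove the form that we need.

**Lemma 1:** Consider nodes $0,1,\dots,n$, all reachable from node $0$ at almost every time. Let $x_0$ be Lipschitz with constant $c<\gamma$, and let

$$\dot x_i\in-\gamma\operatorname{sgn}\sum_{j=0}^n\alpha_{ij}(t)(x_i-x_j),\qquad i=1,\dots,n. \tag{1}$$

Then $x_i(t)=x_0(t)$ for all $i$ and all $t\ge\max_j\|x_j(0)-x_0(0)\|/(\gamma-c)$.

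*Proof:* Fix a coordinate, let $\epsilon_i$ be that coordinate of $x_i-x_0$, and put $M=\max_{0\le i\le n}\epsilon_i\ge0$. Take a time at which $M>0$, all these functions are differentiable, and the hypotheses hold.

A path from node $0$ to a maximizing node contains an edge from some $j$ to some $i$ with $\epsilon_j<\epsilon_i=M$. For this $i$, the chosen coordinate of the sum in (1) is positive, so $\dot\epsilon_i\le-(\gamma-c)$. The nonnegative function $M-\epsilon_i$ vanishes at this time, so $\dot M=\dot\epsilon_i$. Thus $\dot M\le-(\gamma-c)$ a.e. on $\{M>0\}$. The same argument applies to $-\epsilon_i$. ■

### C. Link Costs

A *link cost* is a convex, strictly increasing function $h:[0,\infty)\to\mathbb R$. Its right derivative $h'$ is positive on $(0,\infty)$. Let $\kappa$ be the least $K\ge1$ such that

$$(b/a)^{1/K}\le h'(b)/h'(a)\le(b/a)^K\qquad\text{for all }0<a<b, \tag{2}$$

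with $\kappa=\infty$ if there is no such $K$. Equivalently, all chords of $\Phi(s)=\log h'(e^s)$ have slopes in $[1/K,K]$. For twice differentiable $h$, (2) says that $1/K\le zh''(z)/h'(z)\le K$. Define

$$\Lambda_K=\frac{K+1}{2\sqrt K},\qquad\Lambda=\Lambda_\kappa .$$

For $0<a<b$, let $\sigma=\log(b/a)$, and let $\theta$ be the slope of the chord of $\Phi$ over $[\log a,\log b]$. Set

$$A=\frac{b-a}{b+a}=\tanh\frac\sigma2,\qquad B=\frac{h'(b)-h'(a)}{h'(b)+h'(a)}=\tanh\frac{\theta\sigma}2. \tag{3}$$

For $\psi\in[0,\pi/2]$, consider the planar vectors

$$x=b(\cos\psi,\sin\psi),\quad y=a(\cos\psi,-\sin\psi),\quad\xi=\frac{h'(b)}bx,\quad\eta=\frac{h'(a)}ay. \tag{4}$$

Then $\xi$ and $\eta$ are subgradients of $h(\|\cdot\|)$ at $x$ and $y$, and

$$x-y=(b+a)(A\cos\psi,\sin\psi),\qquad\xi-\eta=(h'(b)+h'(a))(B\cos\psi,\sin\psi). \tag{5}$$

If $\kappa<\infty$, then $h'$ is continuous and $h'(0^+)=0$. In this case $h(\|\cdot\|)$ is continuously differentiable, with odd gradient $g(x)=h'(\|x\|)x/\|x\|$ and $g(0)=0$. Call a matrix *admissible* if it is symmetric positive definite with condition number at most $\kappa$.

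**Lemma 2:** Let $\kappa<\infty$.

1) For all $x,y\in\mathbb R^m$, there is an admissible $H$ with $g(x)-g(y)=H(x-y)$.
2) Every admissible $H$ satisfies $\|Hw\|\|w\|\le\Lambda\langle Hw,w\rangle$ for all $w$.
3) If $R\ge1$ and $\|x\|,\|y\|\le R$, then

$$\langle g(x)-g(y),x-y\rangle\ge\frac{h'(1)}{\kappa2^\kappa}\min\{\|x-y\|^{\kappa+1},\ \|x-y\|^2/R\}. \tag{6}$$

*Proof:* We may assume $a=\|y\|\le b=\|x\|$ and $b>0$. If $a=0$ or $a=b$, take $H=(h'(b)/b)I$. Otherwise $x$ and $y$ have the form (4) in suitable orthonormal coordinates. By (5), we can take

$$H=\frac{h'(b)+h'(a)}{b+a}\operatorname{diag}(B/A,1,\dots,1).$$

For $m=1$, keep the first diagonal entry if $\psi=0$ and the second if $\psi=\pi/2$. Since $\theta\in[1/\kappa,\kappa]$ and $\tanh$ is concave on $[0,\infty)$, (3) gives $B/A\in[1/\kappa,\kappa]$. This proves part 1.

Part 2 is a form of the Kantorovich inequality. If the spectrum of $H$ lies in $[\lambda,\kappa\lambda]$, then $(H-\lambda I)(\kappa\lambda I-H)$ is positive semidefinite. Therefore

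$$(1+\kappa)\lambda\langle Hw,w\rangle\ge\|Hw\|^2+\kappa\lambda^2\|w\|^2\ge2\sqrt\kappa\,\lambda\|Hw\|\|w\|.$$

For part 3, all eigenvalues of the matrix constructed above are at least $h'(b)/(2\kappa b)$. If $b\le1$, then (2) gives $h'(b)/b\ge h'(1)b^{\kappa-1}\ge h'(1)(\|x-y\|/2)^{\kappa-1}$. If $1\le b\le R$, then $h'(b)/b\ge h'(1)/R$. ■

## III. Distributed Nonlinear Placement Problem

There are $n_0$ leaders with positions $q_r^0(t)\in\mathbb R^m$, and there are $N$ clusters. Follower $i$ of cluster $k$, denoted by $(k,i)$, obeys

$$\dot q_i^k=\tau_i^k,\qquad\|\tau_i^k\|\le U_k,\qquad i=1,\dots,n_k. \tag{7}$$

The nodes of the *placement graph* are the leaders and the clusters. Write $Z_s=q_s^0$ if $s$ is a leader, and $Z_s=n_s^{-1}\sum_iq_i^s$ if $s$ is a cluster. For each cluster $k$ and each node $s\ne k$, a weight $\omega_{sk}\ge0$ is given, and $\omega_{kk}=0$. There is a link $s\to k$ if $\omega_{sk}>0$. Given the other nodes, cluster $k$ aims to

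$$\text{minimize}\quad J_k=\sum_s\omega_{sk}\,h(\|Z_k-Z_s\|) \tag{8a}$$

$$\text{subject to}\quad q_i^k-q_j^k=d_{ij}^k,\qquad i,j=1,\dots,n_k, \tag{8b}$$

where the vectors $d_{ij}^k$ are constant. An *optimal placement* $\tilde q(t)$ solves (8) for all $k$ simultaneously. Its centers $\tilde Z_k(t)$ form an NE of the game with costs $J_k$.

*Distributed Nonlinear Placement Problem:* Design control laws that respect (7), use only messages from communication neighbors, and achieve $q(t)-\tilde q(t)\to0$ from every initial condition. The controller states must be bounded whenever the leaders are bounded.

The strongly connected components formed by the clusters in the placement graph are called *blocks*. They can be ordered so that every link entering a block comes from a leader or an earlier block. Let $\partial\mathcal B$ be the set of nodes outside a block $\mathcal B$ that have a link into it.

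**Assumption 1:** At almost every time, the communication digraph of the followers is strongly connected, so is its restriction to each cluster, and each leader is heard by some follower.

**Assumption 2:** The constraints (8b) are feasible.

**Assumption 3:** In the placement graph, every cluster is reachable from a leader, and $\omega_{sk}=\omega_{ks}$ whenever $s$ and $k$ lie in the same block.

**Assumption 4:** The leader trajectories are Lipschitz with constant $v>0$.

The *depth* $\ell_k$ of cluster $k$ is the largest number of links on a simple path from a leader to $k$. Leaders have depth zero. The depth of the graph is $D=\max_k\ell_k\le N$.

*Remark 1:* The assumptions of [2] imply Assumptions 1–4, with every block a single cluster. Assumption 3 also covers fully symmetric weights between clusters. In that case an NE minimizes the total link cost, as in [1, Sec. 8.7].

By Assumption 2, $d_{ij}^k=d_{il}^k+d_{lj}^k$, and (8b) is equivalent to

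$$q_i^k=Z_k+d_i^k,\qquad d_i^k=\frac1{n_k}\sum_jd_{ij}^k. \tag{9}$$

It therefore suffices to locate the centers. For $\kappa<\infty$, define

$$G_k(Z)=\nabla_{Z_k}J_k=\sum_s\omega_{sk}\,g(Z_k-Z_s),$$

$$P_{\mathcal B}(Z)=\frac12\sum_{s,k\in\mathcal B}\omega_{sk}h(\|Z_k-Z_s\|)+\sum_{k\in\mathcal B,\,s\in\partial\mathcal B}\omega_{sk}h(\|Z_k-Z_s\|).$$

**Lemma 3:** Let $\kappa<\infty$, and let Assumption 3 hold. The centers form an NE if and only if $G_k(Z)=0$ for all $k$. Equivalently, $(Z_k)_{k\in\mathcal B}$ minimizes $P_{\mathcal B}$ for every block $\mathcal B$. An NE exists for all leader positions.

*Proof:* The functions $J_k$ and $P_{\mathcal B}$ are convex and continuously differentiable. Symmetry of the weights gives $\nabla_{Z_k}P_{\mathcal B}=G_k$ for $k\in\mathcal B$, which proves the equivalences. Since $h(z)\to\infty$ and every node of $\mathcal B$ is reachable from $\partial\mathcal B$, the function $P_{\mathcal B}$ is coercive in $(Z_k)_{k\in\mathcal B}$. Minimizing over the blocks in order produces an NE. ■

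## IV. Main Results

### A. Speed of the NE

Differences of equilibria satisfy a linear system with matrix weights. Unlike in the scalar-weighted case, its solutions can be larger than their boundary data. The following lemma limits the growth to a factor $\Lambda$ per link, whatever the weights $\omega_{sk}$.

**Lemma 4:** Let $\kappa<\infty$, let Assumption 3 hold, and fix a block $\mathcal B$. Assign an admissible matrix $H_{sk}$ to each link $s\to k$ with $k\in\mathcal B$, such that $H_{sk}=H_{ks}$ when $s\in\mathcal B$. Let $c\ge0$, and let vectors $u_s$ with $\|u_s\|\le c\Lambda^{\ell_s}$ be given for $s\in\partial\mathcal B$. Then the system

$$\sum_s\omega_{sk}H_{sk}(u_k-u_s)=0,\qquad k\in\mathcal B, \tag{10}$$

has a unique solution, and $\|u_k\|\le c\Lambda^{\ell_k}$ for all $k\in\mathcal B$.

*Proof:* Let $u$ be any solution. Call a link $s\to j$ with $j\in\mathcal B$ *tight* if $\|u_j\|\le\Lambda\|u_s\|$. If the link is not tight, then $u_j\neq0$. Symmetry of $H=H_{sj}$ and part 2 of Lemma 2 then give

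$$\langle Hu_s,u_j\rangle\le\|u_s\|\|Hu_j\|<\Lambda^{-1}\|u_j\|\|Hu_j\|\le\langle Hu_j,u_j\rangle. \tag{11}$$

Fix $k\in\mathcal B$. Let $S$ consist of $k$ and all nodes of $\mathcal B$ from which $k$ is reachable by tight links. Take the inner product of the $j$th equation in (10) with $u_j$ and sum over $j\in S$. Pairing opposite links inside $S$ yields

$$0=\frac12\sum_{s,j\in S}\omega_{sj}\langle H_{sj}(u_j-u_s),u_j-u_s\rangle+\sum_{j\in S,\,s\notin S}\omega_{sj}\langle H_{sj}(u_j-u_s),u_j\rangle.$$

The first sum is nonnegative. By Assumption 3, at least one link enters $S$. If no entering link were tight, the second sum would be positive by (11). Hence a tight link enters $S$. By the definition of $S$, it starts at some $s\in\partial\mathcal B$.

We obtain a simple path of, say, $i$ tight links from $s$ to $k$, with all nodes except $s$ in $\mathcal B$. A path from a leader to $s$ cannot meet $\mathcal B$, because $s$ would then belong to $\mathcal B$. Concatenating paths gives $\ell_s+i\le\ell_k$, and so

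$$\|u_k\|\le\Lambda^i\|u_s\|\le c\Lambda^{\ell_k}.$$

The case $c=0$ shows that the square linear system (10) has a trivial kernel. It is therefore uniquely solvable. ■

**Proposition 1:** Let $\kappa<\infty$, and let Assumption 3 hold. Then the NE is unique. If each leader is displaced by at most $c$, then $\tilde Z_k$ is displaced by at most $c\Lambda^{\ell_k}$. In particular, under Assumption 4, $\tilde Z_k(t)$ is Lipschitz with constant $\Lambda^{\ell_k}v$.

*Proof:* Let $Z$ and $Z'$ be equilibria for the two leader configurations, and put $u=Z'-Z$. Lemma 2 provides admissible matrices with

$$g(Z_k'-Z_s')-g(Z_k-Z_s)=H_{sk}(u_k-u_s).$$

Since $g$ is odd, the same matrix can be used for opposite links. Subtracting $G_k(Z)=0$ from $G_k(Z')=0$ gives (10). Apply Lemma 4 to the blocks in order. The case $c=0$ gives uniqueness. ■

### B. Centralized NE-Seeking Algorithm

Give each cluster a virtual center $\hat Z_k$, put $\hat Z_r=q_r^0(t)$ for leaders, and consider

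$$\dot{\hat Z}_k\in-\beta_k\operatorname{dir}\big(G_k(\hat Z)\big). \tag{12}$$

This flow uses neither Hessians nor velocities.

**Lemma 5:** Let $\kappa<\infty$, let Assumptions 3 and 4 hold, and let $\beta_k>\Lambda^{\ell_k}v$ for all $k$. Every solution of (12), from any initial time, coincides with $\tilde Z(t)$ after a finite time.

*Proof:* We use induction over the blocks. Fix $\mathcal B$, and suppose that $\hat Z_s=\tilde Z_s$ for all $s\in\partial\mathcal B$ and $t\ge t_1$. Let $e=\hat Z-\tilde Z$, which vanishes on $\partial\mathcal B$. Write $G_k=G_k(\hat Z)$, and define

$$V=P_{\mathcal B}(\hat Z)-P_{\mathcal B}(\tilde Z)\ge0,\qquad\Gamma=\sum_{k\in\mathcal B}\|G_k\|.$$

The function $V$ is locally Lipschitz in time.

First, we show that $V$ decreases. Fix a time at which all trajectories are differentiable and (12) holds. As in Proposition 1, choose admissible matrices, equal on opposite links, with

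$$g(\hat Z_k-\hat Z_s)-g(\tilde Z_k-\tilde Z_s)=H_{sk}(e_k-e_s).$$

Then $G_k=\sum_s\omega_{sk}H_{sk}(e_k-e_s)$. Put $u_s=\dot{\tilde Z}_s$ for $s\in\partial\mathcal B$. Since $G_k(\tilde Z)=0$, the chain rule gives

$$\dot V=\sum_{k\in\mathcal B}\langle G_k,\dot{\hat Z}_k\rangle-\sum_{k\in\mathcal B,\,s\in\partial\mathcal B}\omega_{sk}\langle H_{sk}e_k,u_s\rangle. \tag{13}$$

Extend $u$ to $\mathcal B$ by solving (10) with these matrices. Proposition 1 and Lemma 4 give $\|u_k\|\le\Lambda^{\ell_k}v$. Consider the symmetric bilinear form

$$\mathcal E(x,y)=\Big(\frac12\sum_{s,k\in\mathcal B}+\sum_{k\in\mathcal B,\,s\in\partial\mathcal B}\Big)\omega_{sk}\langle H_{sk}(x_k-x_s),y_k-y_s\rangle.$$

Because $u$ solves (10) and $e$ vanishes on $\partial\mathcal B$, we have $\mathcal E(u,e)=0$. On the other hand,

$$\mathcal E(e,u)=\sum_{k\in\mathcal B}\langle G_k,u_k\rangle-\sum_{k\in\mathcal B,\,s\in\partial\mathcal B}\omega_{sk}\langle H_{sk}e_k,u_s\rangle.$$

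These two sums are therefore equal, and (13) becomes

$$\dot V=\sum_{k\in\mathcal B}\langle G_k,\dot{\hat Z}_k-u_k\rangle\le-\varepsilon\Gamma,\qquad\varepsilon=\min_{k\in\mathcal B}(\beta_k-\Lambda^{\ell_k}v)>0. \tag{14}$$

Second, we bound $\Gamma$ from below. Let $E=\max_{k\in\mathcal B}\|e_k\|$ and

$$W=\sum_{k\in\mathcal B}\langle G_k,e_k\rangle=\mathcal E(e,e).$$

Convexity of $P_{\mathcal B}$ gives $V\le W\le\Gamma E$. A node attaining $E$ is reached from $\partial\mathcal B$ by a path of at most $N$ links, so some link has $\|e_k-e_s\|\ge E/N$. All link vectors of $\hat Z$ and $\tilde Z$ grow at most linearly in time. Applying (6) to that link, with $R$ proportional to $1+t$, gives

$$W\ge c_1\min\{E^{\kappa+1},\ E^2/(1+t)\}. \tag{15}$$

Here and below, the $c_i$ are positive constants independent of $t$. Let $\mu=\kappa/(\kappa+1)\in[1/2,1)$. While $V>0$, (15) bounds $E$ in terms of $W$ and yields

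$$\Gamma\ge\frac WE\ge c_2\min\Big\{W^\mu,\sqrt{\tfrac W{1+t}}\Big\}\ge c_2\min\Big\{V^\mu,\sqrt{\tfrac V{1+t}}\Big\}\ge\frac{c_3V^\mu}{\sqrt{1+t}}.$$

The last step uses $V\le V(t_1)$ and $\mu\ge1/2$. By (14),

$$\frac d{dt}V^{1-\mu}\le-\frac{(1-\mu)\varepsilon c_3}{\sqrt{1+t}}\qquad\text{a.e. while }V>0.$$

The right-hand side has a divergent integral, so $V$ reaches zero in finite time and stays there. From then on, $\hat Z$ minimizes $P_{\mathcal B}$. Thus $G_k=0$ on $\mathcal B$, so $W=0$, and (15) gives $E=0$. ■

### C. Distributed NE-Seeking Algorithm

The virtual center $\hat Z_k$ is stored by follower $(k,1)$. Each follower $f$ keeps an estimate $y_f^s$ of $\hat Z_s$ for every node $s$ of the placement graph. The owner of a signal uses its true value: $y_r^r=q_r^0$ for a leader $r$, and $y_{(k,1)}^k=\hat Z_k$ for a cluster $k$. Follower $(k,i)$ also keeps estimates $\hat d_{ij}^k$ of $d_{ij}^k$, with $\hat d_{ii}^k=0$. The remaining variables evolve by

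$$\dot y_f^s\in-\gamma\operatorname{sgn}\sum_{f'}\alpha_{ff'}(t)\,(y_f^s-y_{f'}^s) \tag{16a}$$

$$\dot{\hat d}{}_{ij}^k\in-\operatorname{sgn}\sum_{l=1}^{n_k}\alpha_{(k,i)(k,l)}(t)\,(\hat d_{ij}^k-\hat d_{lj}^k-d_{il}^k) \tag{16b}$$

$$\dot{\hat Z}_k\in-\beta_k\operatorname{dir}\Big(\sum_s\omega_{sk}\,g(\hat Z_k-y_{(k,1)}^s)\Big) \tag{16c}$$

$$\tau_i^k\in-U_k\operatorname{dir}\Big(q_i^k-y_{(k,i)}^k-\frac1{n_k}\sum_{j=1}^{n_k}\hat d_{ij}^k\Big). \tag{16d}$$

In (16a), $f'$ ranges over the followers, together with $s$ itself when $s$ is a leader. Leaders transmit only their positions. A follower needs the displacements $d_{il}^k$ only for its neighbors, and only follower $(k,1)$ needs the weights $\omega_{sk}$.

**Theorem 1:** Let $h$ be a link cost with $\kappa<\infty$, and let Assumptions 1–4 hold. Choose $\beta_k>\Lambda^{\ell_k}v$ for all $k$, and $\gamma>\max_k\beta_k$. Then every solution of (7) and (16), from any initial condition, has the following properties for each cluster $k$.

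1) If $U_k>\Lambda^{\ell_k}v$, then $q_i^k(t)=\tilde q_i^k(t)$ for all $i$ after a finite time.
2) If $U_k=\Lambda^{\ell_k}v$ and the leader trajectories are bounded, then $q_i^k(t)-\tilde q_i^k(t)\to0$ for all $i$.

The controller states are bounded whenever the leader trajectories are bounded.

*Proof:* By (16c), $\|\dot{\hat Z}_k\|\le\beta_k<\gamma$ regardless of the estimation errors. The leaders have speed at most $v<\gamma$. Apply Lemma 1 to (16a), with the owner of each signal as node $0$. After a finite time, $y_f^s=\hat Z_s$ for all $f$ and $s$.

Next,

$$\hat d_{ij}^k-\hat d_{lj}^k-d_{il}^k=(\hat d_{ij}^k-d_{ij}^k)-(\hat d_{lj}^k-d_{lj}^k).$$

For fixed $k$ and $j$, the errors in (16b) thus satisfy (1), with follower $(k,j)$ as node $0$ and $x_0=0$. Hence $\hat d_{ij}^k=d_{ij}^k$ after a finite time.

Once these estimates are exact, (16c) coincides with (12). By Lemma 5, there is a time $t_2$ after which $\hat Z=\tilde Z$. The controller states then equal leader positions, optimal centers, or constants. Proposition 1 gives the boundedness claim.

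Fix a follower, drop its indices, and put $x=\tilde q-q$. By (9) and (16d), for $t\ge t_2$ we have $\dot q=U_k\nu$ with $\nu\in\operatorname{dir}(x)$. Wherever $x\ne0$, Proposition 1 gives

$$\frac d{dt}\|x\|=\langle\dot{\tilde q},\nu\rangle-U_k\le\Lambda^{\ell_k}v-U_k\qquad\text{a.e.} \tag{17}$$

This proves part 1.

For part 2, we use an equal-speed pursuit argument in the spirit of [18]. By (17), $\|x\|$ decreases to a limit $\rho$. Suppose that $\rho>0$. Since $\|\dot{\tilde q}\|\le U_k$,

$$\|\dot x\|^2=\|\dot{\tilde q}-U_k\nu\|^2\le2U_k\big(U_k-\langle\dot{\tilde q},\nu\rangle\big)=-2U_k\frac d{dt}\|x\|.$$

Hence $\dot x$ is square integrable on $[t_2,\infty)$. So is $\dot\nu$, because $\|\dot\nu\|\le\|\dot x\|/\rho$. By the Cauchy–Schwarz inequality, the variation of $\nu$ over $[t,t+L]$ tends to zero as $t\to\infty$, for each fixed $L$. Consequently,

$$\|q(t+L)-q(t)\|\to U_kL.$$

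For large $L$, this contradicts the boundedness of $q=\tilde q-x$. Thus $\rho=0$. ■

*Remark 2:* The choice $\beta_k=2\Lambda^Nv$ and $\gamma=3\Lambda^Nv$ is always valid and uses no knowledge of the weights or the communication graph. The limits $U_k$ constrain the followers, not the internal variables. The proof of part 1 uses only that $U_k$ exceeds the Lipschitz constant of the actual trajectory $\tilde Z_k(t)$, which may be smaller than $\Lambda^{\ell_k}v$.

*Remark 3:* Suppose that the set of leader positions has diameter at most $R$ at each time. Then (2) is needed only for $0<a<b\le R$. Use in (16c) the cost that agrees with $h$ on $[0,R]$ and has derivative $h'(R)z/R$ beyond $R$. It satisfies (2) globally with the same constant.

The two costs have the same equilibria, because for either cost every equilibrium lies in the convex hull of the leaders. Indeed, otherwise some linear functional would attain its maximum over the nodes only at clusters. By Assumption 3, one of these clusters would have a link from a node with a smaller value. Since $h'(0^+)=0$, a small step against the gradient of the functional would lower that cluster's cost.

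### D. Sharpness of the Speed Limit

In this section, $m\ge2$ and $h$ is an arbitrary link cost, possibly nondifferentiable. For $K>1$, call a length $\delta>0$ *$K$-amplified* if the following holds. For all $c,c'\in\mathbb R^m$ with $\|c'-c\|=\delta$, there are points $w_j,w_j'$, $j=1,\dots,4$, such that

$$0<\|w_j'-w_j\|\le\delta/\Lambda_K,$$

$c$ is the unique minimizer of $\sum_jh(\|\cdot-w_j\|)$, and $c'$ is the unique minimizer of $\sum_jh(\|\cdot-w_j'\|)$.

**Lemma 6:** If $1<K<\kappa$, then some length is $K$-amplified. If also $\kappa<\infty$, then every sufficiently small length is $K$-amplified.

*Proof:* First, we choose radii. Take $K'\in(K,\kappa)$. Some chord of $\Phi$ has slope above $K'$ or below $1/K'$. Repeated bisection gives arbitrarily short chords with the same property. For a short enough chord, (3) gives radii $a<b$ with

$$B/A\ge K\qquad\text{or}\qquad B/A\le1/K. \tag{18}$$

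Second, we choose the angle. Let $T=A\sqrt K$ in the first case and $T=A/\sqrt K$ in the second. Define $x,y,\xi,\eta$ by (4), with $\tan\psi=T$, in a coordinate plane of $\mathbb R^m$. By (5), the angle between $x-y$ and $\xi-\eta$ is

$$\vartheta=|\arctan(A/T)-\arctan(B/T)|<\pi/2.$$

In both cases, (18) gives $\vartheta\ge\vartheta_K:=\arctan\sqrt K-\arctan(1/\sqrt K)>0$. Note that $\cos\vartheta_K=1/\Lambda_K$.

Third, we place the points. Let $\nu$ be the unit vector along $\xi-\eta$, and let $Q=I-2\nu\nu^{\mathrm T}$. Write $x-y=\|x-y\|(\nu\cos\vartheta+n\sin\vartheta)$, where $n$ is a unit vector orthogonal to $\nu$. Set

$$\delta=\|x-y\|/\sin\vartheta,\qquad u=\delta n, \tag{19}$$

$$(w_1,\dots,w_4)=(-y,\ x,\ -Qy,\ Qx),$$

$$(w_1',\dots,w_4')=(u-x,\ u+y,\ u-Qx,\ u+Qy).$$

Each displacement $w_j'-w_j$ equals $u-(x-y)$ or its image under $Q$, since $Qu=u$. By (19), its length is $\delta\cos\vartheta$, which lies in $(0,\delta/\Lambda_K]$.

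At the origin, $\sum_jh(\|\cdot-w_j\|)$ has the subgradient $(\eta-\xi)+Q(\eta-\xi)=0$. Hence the origin is a minimizer.

To prove uniqueness, we check that the $w_j$ are not collinear. A line containing them would be invariant under $Q$, so it would be parallel to $\nu$ or equal to $\mathbb Rn$. Its direction would be $x+y$, which is parallel to $(1,AT)$, whereas $\nu$ is parallel to $(B,T)$. These directions differ because $AB<1$. The line cannot be $\mathbb Rn$ either, because $x$ and $y$ are linearly independent.

Every line therefore misses some $w_j$, and $h(\|\cdot-w_j\|)$ is strictly convex along that line. So the minimizer is unique.

The map $w\mapsto u-w$ carries the set $\{w_j\}$ onto $\{w_j'\}$. The unique minimizer for the second configuration is therefore $u$. An isometry takes $(0,u)$ to $(c,c')$, which shows that $\delta$ is $K$-amplified.

Finally, let $\kappa<\infty$. Then $\Phi$ is Lipschitz. Since $K<\kappa$, there is an $a$ for which $\Phi'(\log a)$ exists and lies outside $[1/K,K]$. By (3), $B/A\to\Phi'(\log a)$ as $b\downarrow a$. Thus the same case of (18) holds for all $b$ slightly above $a$.

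The length (19) is continuous in $b$. It tends to zero as $b\downarrow a$, because $x-y\to0$ and $\vartheta\ge\vartheta_K$. The intermediate value theorem completes the proof. ■

**Theorem 2:** Let $m\ge2$, $v>0$, $U\ge0$, and $D\ge1$. Suppose that either

a) $\kappa<\infty$ and $U<\Lambda^Dv$; or

b) $\kappa=\infty$.

Then there are an acyclic placement graph with unit weights and sinusoidal leader trajectories of speed at most $v$ with the following property. For any cluster sizes, any feasible shapes, any selection of optimal placements $\tilde q(t)$, and any follower trajectories of speed at most $U$,

$$\limsup_{t\to\infty}\|q(t)-\tilde q(t)\|>0.$$

In case a), the graph has depth $D$. In case b), it has one cluster and four leaders.

*Proof:* We first construct two leader configurations $(w_r)$ and $(w_r')$ and a root cluster. The optimal center of the root will be unique in each configuration. The two optimal centers will be at a distance $\delta$ satisfying

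$$\delta/\epsilon>U/v,\qquad\epsilon=\max_r\|w_r'-w_r\|>0. \tag{20}$$

In case b), choose $K>1$ with $\Lambda_K>U/v$ and apply Lemma 6.

In case a), take the complete four-ary tree of depth $D$, with links directed toward the root. Its leaves are leaders and its other nodes are clusters. If $\kappa=1$, put all leaders at one point in the first configuration and at another point in the second. The optimal centers coincide with the leaders, so $\delta/\epsilon=1>U/v$.

If $\kappa>1$, choose $K\in(1,\kappa)$ with $\Lambda_K^D>U/v$. Assign to the root two positions at a sufficiently small distance $\delta$. Lemma 6 assigns two positions to each of its four predecessors, at a positive distance of at most $\delta/\Lambda_K$. These smaller distances are again $K$-amplified, so the step can be repeated down to the leaders.

In each configuration, every cluster is at the unique minimizer determined by its predecessors. The assigned positions are thus the NE. Moreover, $\epsilon\le\delta/\Lambda_K^D$, which gives (20).

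Now, for small $\Omega>0$, let

$$q_r^0(t)=\frac{w_r+w_r'}2+\frac{v\sin\Omega t}{\epsilon\Omega}\,(w_r'-w_r).$$

These trajectories have speed at most $v$. For every positive integer $j$, the leaders occupy the first configuration at time $2\pi j/\Omega-\Delta/2$ and the second at time $2\pi j/\Omega+\Delta/2$, where

$$\Delta=\frac2\Omega\arcsin\frac{\epsilon\Omega}{2v}\longrightarrow\frac\epsilon v\qquad\text{as }\Omega\to0.$$

By (20), we can fix $\Omega$ so that $U\Delta<\delta$. Between these two times, the optimal center of the root moves by $\delta$, while its actual center moves by at most $U\Delta$. At one of the two times, the center error is at least $(\delta-U\Delta)/2$. This occurs in every period. ■

Taking $U_k=U$ in Theorem 1 and combining it with Theorem 2 gives the characterization.

**Corollary 1:** Fix $m\ge2$, a link cost $h$, a depth $D\ge1$, and $U,v>0$. Consider all systems of depth at most $D$ that satisfy Assumptions 1–4 and have bounded leader trajectories. The distributed nonlinear placement problem is solvable for all of them under the speed limit $U$ if and only if

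$$\kappa<\infty\qquad\text{and}\qquad U\ge\left(\frac{\kappa+1}{2\sqrt\kappa}\right)^Dv.$$

*Remark 4:* We have $\Lambda=1$ exactly when $h$ is a positive multiple of $z^2$, up to an additive constant. For every other link cost, followers that are only as fast as the leaders fail on some instance. For $h(z)=z$, case b) of Theorem 2 reflects the known instability of the Euclidean median [10].

## V. Examples

The following values are computed directly from (2).

| $h(z)$ | $\kappa$ | Worst-case threshold for $U/v$ |
|---|---|---|
| $z^2$ | $1$ | $1$ |
| $z^p$, $p>1$ | $\max\{p-1,\ 1/(p-1)\}$ | $\big(p/(2\sqrt{p-1})\big)^D$ |
| $z^4$, $z^{4/3}$, or $z^2+z^4$ | $3$ | $(2/\sqrt3)^D$ |
| $z$, $e^z$, or the Huber cost | $\infty$ | no finite limit suffices |

*Example 1:* The placement graph of [2, Sec. V] has cluster depths $1,1,2,3$, and its leaders have speed at most $v=\pi/100$. For any feasible shapes and any communication graph satisfying Assumption 1, Theorem 1 gives finite-time convergence with $h(z)=z^2$ for every $U>\pi/100$. With $h(z)=z^4$, it does so for every $U>(2/\sqrt3)^3\pi/100\approx0.0484$.

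*Example 2:* Let $h(z)=z^4$, and link one cluster to four leaders with unit weights. At some instant, let two leaders be at $\pm(1,\sqrt3)$, both with velocity $v(\sqrt3/2,1/2)$. Let the other two be at $\pm(1,-\sqrt3)$, both with velocity $v(\sqrt3/2,-1/2)$. The optimal center is the origin. Differentiating its optimality condition gives

$$\sum_r\big(I+2\nu_r\nu_r^{\mathrm T}\big)\big(\dot{\tilde Z}-\dot q_r^0\big)=0,\qquad\nu_r=q_r^0/2.$$

For $\dot{\tilde Z}=(2v/\sqrt3,0)$, the first two terms equal $(0,-v)$ and the last two equal $(0,v)$. The optimal center therefore moves at exactly $\Lambda v$.

## VI. Conclusion

Under Assumptions 1–4 and in dimension at least two, a finite speed limit guarantees exact distributed placement on all graphs of a given depth precisely when the log–log slopes of $h'$ are bounded away from zero and infinity. For bounded leaders, the least such limit is $\Lambda^Dv$. One distributed algorithm attains this limit and converges in finite time above it.

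The threshold is a worst case over placement graphs, and no bound on the settling time is claimed uniformly in the initial state. Placement cycles with unequal weights, communication graphs that are only jointly connected, and limits on follower acceleration are not treated here.
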